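# Covariate Shift Correction for Arbitrary Joint Models of Labels and Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly robust correction models the labels and the importance weights separately. We allow the model to be any set of pairs of a label function and a weight function, with binary labels and an unrestricted covariate distribution. A shattering dimension determines, up to a polynomial, the sample size needed to estimate the target mean label, and it determines the limiting minimax error exactly. For every hypothesis class with vanishing Rademacher complexity, we also find the limit of the minimax excess target risk of proper learners. Finally, any estimator of the target mean from $n$ observations can be matched, using $O(n^2\log n)$ observations, by checking averages of reweighted and imputed labels. This last guarantee holds on every fixed design, and for such a guarantee the exponent two is optimal. The procedures are not computationally efficient.

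## 1. Introduction

Under covariate shift, the points whose labels we see are not representative of the points on which we must predict. Some prior knowledge is needed to repair this. It may concern the conditional mean $\mu(x)$ of the label, or the importance weight $\beta(x)$. Doubly robust estimators accept one model for each and succeed if either is right.

Reddi, Póczos and Smola (2015) developed a doubly robust method for learning under covariate shift. Its key assumption is that the weighted and unweighted solutions are close. This is a statement about how the labels and the shift are *related*. It suggests a general question: which relations between labels and weights make correction possible, and does reweighting with imputation always suffice to exploit them?

The answer cannot be read off the two models separately. Suppose that disease status is an arbitrary function of a covariate with infinitely many values. A registry records the diagnosis of every sick patient, but of only half the healthy ones. Neither $\mu$ nor $\beta$ can be learned, yet the prevalence can be estimated at rate $n^{-1/2}$. The same is true if "sick" and "healthy" are interchanged. If we know only that one of these two descriptions holds, no sample size gives worst-case error below $1/6$. All three models allow exactly the same label functions and the same weight functions.

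We answer the question for every joint model that leaves the covariate distribution free. Our procedure has three steps.

**Step 1: Scores.** From the covariates alone, list a limited number of reweighted and imputed averages. The list must contain, for each *pair* of members of the model, an average that compares them.

**Step 2: Moment matching.** Discard every member whose expected averages disagree with the observed ones.

**Step 3: Corrected estimate.** Report the midpoint of the target values of the remaining members.

Our contributions are as follows. (1) We define the *ambiguity dimension* of a joint model. It gives polynomially related upper and lower bounds on sample size, and the exact limiting error (Theorem 2 and Corollary 1). (2) We determine the limiting minimax excess risk of proper learning for every hypothesis class with vanishing Rademacher complexity (Theorem 3). (3) We show that no estimator of the target mean saves more than a square, up to a logarithm, over moment matching (Theorem 4). (4) We give a model in which the square is needed for validity on every design (Section 4). Proofs are in the appendix.

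### Related Work

The theory of double robustness usually constrains the two nuisance functions separately (Bang & Robins, 2005). This includes learning bounds under covariate shift (Lee & Ma, 2025), optimality results for black-box nuisance estimates (Balakrishnan et al., 2023; Gu et al., 2026), and higher-order corrections (Robins et al., 2008). Impossibility results for unstructured models are due to Robins & Ritov (1997) and Ben-David & Urner (2012). Zeng et al. (2024) find the rate on a finite domain up to a logarithm.

The closest combinatorial work is that of Hu & Peale (2023). They characterize realizable multiaccuracy by the mutual fat-shattering dimension of two classes. Together with Kim et al. (2022), this gives a sufficient condition for correction when labels and weights vary independently. The example above shows that no quantity depending only on the two classes can decide the joint problem.

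Several of our tools are borrowed. Steps 2 and 3 are a minimum distance method in the tradition of Yatracos (1985). The counting in Lemma 2 adapts the disambiguation argument of Alon et al. (2021) to two version spaces. The lower bounds use the birthday argument, and Theorem 3 uses the pinning technique (Montanari, 2008; Raghavendra & Tan, 2012). Theorem 4 combines a hybrid argument with the decomposition of Hoeffding (1948). Feldman & Ghazi (2017) and Blanc & Valiant (2025) prove simulations in a similar spirit for statistical queries and for adaptive adversaries.

## 2. Correction for Joint Models

### 2.1. Problem Formulation

Let $\mathcal X$ be a countable covariate space. No bound depends on its size. Each unit has a covariate $x\sim p$ and a label $y\in\{0,1\}$ with conditional mean $\mu(x)$. The label is recorded with probability $1/\beta(x)$, independently of $y$ given $x$, where $1\le\beta\le\eta$. Otherwise we see the symbol $\bot$. The labeled units then follow a distribution $q$ with $dp/dq\propto\beta$.

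Separate training and test samples can be put in this form by choosing between them with a fair coin. The pooled risk is then the average of the source and target risks, so our upper bounds for risk estimation apply there too.

A more general notation is convenient. Let $\mathcal Z$ be an alphabet of $k\ge2$ outcomes. A *value* is a pair $v=(\theta,\mu)$, where $\theta$ is a distribution on $\mathcal Z$ and $\mu\in[0,1]$. We write $|\theta-\theta'|$ for total variation distance. Two values are *within $\tau$* if both components are. Under covariate shift, $\mathcal Z=\{0,1,\bot\}$ and

$$\theta=\Big(\tfrac{1-\mu}{\beta},\ \tfrac{\mu}{\beta},\ 1-\tfrac1\beta\Big).$$

A *model* $\mathcal S$ is any nonempty set of functions $s(x)=(\theta_s(x),\mu_s(x))$ from $\mathcal X$ to values. We observe $n$ independent pairs with $x_i\sim p$ and $z_i\sim\theta_s(x_i)$. The target mean and its minimax error are

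$$\Phi(p,s)=\mathbf E_{p}\,\mu_s(x),\qquad M_n=\inf_{\hat\Phi}\ \sup_{p,\ s\in\mathcal S}\ \mathbf E|\hat\Phi-\Phi(p,s)|.$$

For a design $X=(x_1,\dots,x_n)$ and a function $w:\mathcal X\to[-1,1]$, put

$$\Phi_X(s,w)=\frac1n\sum_i w(x_i)\mu_s(x_i).$$

Risks have this form. For a predictor $f$ and a loss $\ell$ with values in $[0,1]$, the conditional risk at $x$ is $\ell(0,f(x))+w_f(x)\mu(x)$, where $w_f=\ell(1,f)-\ell(0,f)$.

### 2.2. Assumptions

We assume no convexity, smoothness or product structure of $\mathcal S$.

**Assumption 1.** *The alphabet $\mathcal Z$ is finite.*

**Assumption 2.** *The covariate distribution $p$ is unrestricted.*

Assumption 2 is essential to the characterizations. Restrictions that involve $p$, such as the closeness assumption of Reddi et al., define submodels. Our dimension-based upper bounds hold for these, but our lower bounds need not.

The last assumption is used only for learning. Let $\epsilon_i$ be independent random signs, and for a hypothesis class $\mathcal F$ put

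$$\rho_n=\sup_{X}\Big\{\mathbf E\sup_{f\in\mathcal F}\Big|\frac1n\sum_i\epsilon_i\ell(0,f(x_i))\Big|+\mathbf E\sup_{f\in\mathcal F}\Big|\frac1n\sum_i\epsilon_iw_f(x_i)\Big|\Big\}.$$

**Assumption 3.** *$\rho_n\to0$.*

This holds, for instance, for binary classes of finite VC dimension.

### 2.3. Matching Scores

A *score* on a design is a sequence $g=(g_1,\dots,g_n)$ of functions $\mathcal Z\to\mathbb R$. Its observed and expected averages are

$$\hat g=\frac1n\sum_i g_i(z_i),\qquad \bar g(s)=\frac1n\sum_i\theta_s(x_i)\cdot g_i .$$

Let $\sigma_s^2(g)$ be the variance of $g_I(z)$, where $I$ is a uniform index and $z\sim\theta_s(x_I)$. Let $b(g)$ be the length of the range of $g$.

Given a finite list $\mathcal G$ of scores and $\delta\in(0,1)$, put $h=\log(2|\mathcal G|/\delta)$ and

$$r_s(g)=\sigma_s(g)\sqrt{2h/n}+b(g)\,h/n.$$

Call $s\in\mathcal S$ *feasible* if $|\hat g-\bar g(s)|\le r_s(g)$ for all $g\in\mathcal G$. The estimate $\hat\Phi_w$ is the midpoint between the infimum and supremum of $\Phi_X(s,w)$ over feasible $s$. It is zero if no member is feasible.

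### 2.4. Examples

**Doubly robust scores.** Let $S$ indicate that the label is recorded. Under covariate shift every score has the form $a(x)+S\,(c(x)+d(x)y)$, an imputed term plus a reweighted term. The classical choice is $\mu_0+S\beta_0(y-\mu_0)$. If $s$ has label function $\mu_0$ and $s'$ has weight function $\beta_0$, this score is unbiased for both, so it compares them exactly.

**Pointwise relations.** Given sets of values $V_1,\dots,V_J$, let $\mathcal S$ consist of the functions that take all their values in a single $V_j$. This says that labels and weights obey one of $J$ relations and are otherwise arbitrary.

**Other targets.** The notation imposes no link between $\mu$ and $\theta$. It therefore also covers label-dependent selection, the mean of a potential outcome, and the Bayes error.

## 3. Theoretical Analysis

### 3.1. A Metatheorem

**Theorem 1.** *Fix a design, a list $\mathcal G$ and a true member $s_0\in\mathcal S$. With probability at least $1-\delta$, simultaneously for all $w$,*

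$$|\hat\Phi_w-\Phi_X(s_0,w)|\le\tfrac12\sup\,\{\Phi_X(s,w)-\Phi_X(s',w)\},$$

*where the supremum is over pairs $s,s'\in\mathcal S$ with $|\bar g(s)-\bar g(s')|\le r_s(g)+r_{s'}(g)$ for every $g\in\mathcal G$.*

The main task is thus to show that a short list can compare all pairs.

### 3.2. The Ambiguity Dimension

Let $\nu=\nu_1\otimes\dots\otimes\nu_D$ be a product of finitely supported distributions on values. Write $(\bar\theta_i(\nu),\bar\mu_i(\nu))$ for the mean of $\nu_i$.

**Definition 1.** The law $\nu$ is *$\tau$-shattered* at $x_1,\dots,x_D$ if, for every $(v_1,\dots,v_D)$ in its support, some $s\in\mathcal S$ has $s(x_i)$ within $\tau$ of $v_i$ for all $i$. The points need not be distinct.

**Definition 2.** The *ambiguity dimension* $D(\varepsilon,\tau)$ is the supremum of the lengths of sequences at which there are two $\tau$-shattered laws $\nu^+,\nu^-$ satisfying, for every $i$,

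$$|\bar\theta_i(\nu^+)-\bar\theta_i(\nu^-)|\le\tau,\qquad\bar\mu_i(\nu^+)-\bar\mu_i(\nu^-)\ge\varepsilon .$$

The *critical gap* is $\varepsilon^*=\sup\{\varepsilon>0: D(\varepsilon,\tau)=\infty\text{ for all }\tau>0\}$, with $\sup\emptyset=0$.

In words, one observation at each point barely distinguishes the two laws, but their targets differ. Each law must be shattered on its own. The model need not contain members that mix the two.

**Theorem 2.** *Let $\varepsilon,\tau\in(0,1]$.*

*(a) Suppose $D(\varepsilon,\tau)<\infty$, and put $H=48k^5D(\varepsilon,\tau)\log^2(2kn/\tau)$. For every design and every finite set $\mathcal W$ of functions $w$, there is a list such that, for every $s\in\mathcal S$, with probability at least $1-\delta$,*

$$\max_{w\in\mathcal W}|\hat\Phi_w-\Phi_X(s,w)|\le\frac\varepsilon2+\frac6\tau\sqrt{\frac{H+\log(4|\mathcal W|/\delta)}{n}} .$$

*(b) For every integer $1\le D\le D(\varepsilon,\tau)$,*

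$$M_n\ge\frac\varepsilon2\Big(1-\frac{n^2}{D}-3n\tau\Big)-\tau-\frac1{2\sqrt D}.$$

Only the values of $w$ on the design matter in (a). Taking $\mathcal W=\{w_f\}$ therefore corrects all the risks of a VC class at once.

**Corollary 1.** *For every model, $\lim_n M_n=\varepsilon^*/2$. In particular, the target mean can be estimated uniformly consistently if and only if, for every $\varepsilon>0$, some $\tau>0$ has $D(\varepsilon,\tau)<\infty$.*

**Corollary 2.** *For finitely many compact pointwise relations on an infinite $\mathcal X$,*

$$\varepsilon^*=\max_{j,l}\ \max\{\mu-\mu':\ (\theta,\mu)\in\operatorname{conv}V_j,\ (\theta,\mu')\in\operatorname{conv}V_l\}.$$

### 3.3. Learning a Predictor

Learning can be easier than estimating risks, because an ambiguity matters only if it changes the best predictor. Let $E_n$ be the minimax expected excess target risk of randomized learners with output in $\mathcal F$.

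For a sequence $X$ of length $D$ and $\mu\in[0,1]^D$, define

$$R_X[f,\mu]=\frac1D\sum_i\big(\ell(0,f(x_i))+w_f(x_i)\mu_i\big),\qquad \mathcal E_X(f,\mu)=R_X[f,\mu]-\inf_{f'\in\mathcal F}R_X[f',\mu].$$

Call finitely many laws $\nu^1,\dots,\nu^J$ a *$\tau$-family* at $X$ if each is $\tau$-shattered at $X$ and $|\bar\theta_i(\nu^j)-\bar\theta_i(\nu^l)|\le\tau$ for all $i,j,l$. Put

$$V(D,\tau)=\sup\ \inf_{f\in\mathcal F}\ \sum_j\alpha_j\,\mathcal E_X(f,\bar\mu(\nu^j)).$$

The supremum is over sequences of length $D$, $\tau$-families at them, and probability vectors $\alpha$. No data enter this quantity.

**Theorem 3.** *For every model and every class satisfying Assumption 3,*

$$\lim_{n\to\infty}E_n=\lim_{\tau\downarrow0}\ \limsup_{D\to\infty}V(D,\tau).$$

### 3.4. Moment Matching Loses at Most a Square

The next result compares the procedure directly with an arbitrary competitor, such as a higher-order estimator.

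**Theorem 4.** *Suppose a possibly randomized estimator $T$ from $n$ observations satisfies $\Pr(|T-\Phi(p,s)|>\varepsilon)\le0.1$ for all $p$ and all $s\in\mathcal S$. Let*

$$N\ge32n\big[2n\log(kN)+\log(2/\delta)\big].$$

*Then every design $X$ of length $N$ has a list such that, for every $s\in\mathcal S$,*

$$\Pr\big(|\hat\Phi_1-\Phi_X(s,1)|>\varepsilon+1/N\big)\le\delta .$$

For fixed $k$ and $\delta$, it suffices to take $N=O(n^2\log n)$. For a random design, Hoeffding's inequality bounds the remaining difference between $\Phi_X(s,1)$ and $\Phi(p,s)$.

### Discussion of the Bounds

Put $\mathfrak D=\inf_{0<\tau\le1}\max\{D(\varepsilon,\tau),1/\tau\}$. For fixed $k$, Theorem 2(a) gives error $\varepsilon$ with $\tilde O(\mathfrak D^3/\varepsilon^2)$ observations. Conversely, suppose $\mathfrak D\ge C/\varepsilon^2$ for a large absolute constant $C$. Part (b) with $\tau=2/\mathfrak D$ shows that error $\varepsilon/4$ requires more than $\sqrt{\mathfrak D}/4$ observations.

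For fixed $\varepsilon$ and $\tau$, the upper bound is nearly linear in the dimension, while the lower bound involves its square root. Both behaviors occur. The unrestricted covariate shift model on $D$ points requires order $D/\log D$ observations (Zeng et al., 2024, Theorem 2). The next section gives a model of the same dimension that requires only $O(\sqrt D)$.

Since Theorem 1 concerns pairs, multiple robustness reduces to double robustness. If the union of any two of $J$ models has critical gap zero, so does the union of all of them. Merging the lists adds only $2\log J$ to $h$.

We do not claim that the dependence on $\tau$ is optimal. Theorem 3 identifies a limit but gives no useful rate.

## 4. A Worked Case

We return to the registry. In $\mathcal S^0$, each point has $(\beta,\mu)\in\{(1,1),(2,0)\}$. In $\mathcal S^1$, each point has $(\beta,\mu)\in\{(1,0),(2,1)\}$. Thus in $\mathcal S^j$, at every point, either the constant weight $1$ or the constant label $j$ is correct.

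The score $\mathbf 1\{z=1\}$ is unbiased throughout $\mathcal S^0$. The score $\mathbf 1\{z\ne0\}$ is unbiased throughout $\mathcal S^1$.

**Proposition 1.** *Let $\mathcal S=\mathcal S^0\cup\mathcal S^1$.*

*(a) If $\mathcal X$ is infinite, then $M_n\to1/6$. For the two constant classifiers under zero-one loss, $E_n\to1/6$.*

*(b) If $|\mathcal X|=D$, then $D(\varepsilon,\tau)=D$ for $\varepsilon\le1/3$ and $\tau<\varepsilon/40$. Some estimator has error at most $0.1$ with probability $0.9$ from $O(\sqrt D)$ random observations.*

*(c) If $|\mathcal X|=D$ and $900\le N\le D$, no estimator of $\Phi_X(s,1)$ has error at most $0.11$ with probability $0.9$ for all $s$ and all designs of length $N$.*

Part (a) shows that the choice between a correct label model and a correct weight model cannot always be left to vary from point to point. Parts (b) and (c) show that the exponent two in Theorem 4 cannot be lowered.

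## 5. Conclusion

With an unrestricted covariate distribution, a joint assumption on labels and weights permits estimation of the target mean unless it contains arbitrarily long, arbitrarily precise ambiguous patterns with a fixed gap. The largest such gap is exactly twice the irreducible error. Whenever estimation is possible, matching reweighted and imputed averages achieves it, at a nearly quadratic cost over the best method. Efficient algorithms, and a characterization of models that also restrict the covariate distribution, remain open.

## References

Alon, N., Hanneke, S., Holzman, R., and Moran, S. A theory of PAC learnability of partial concept classes. *FOCS*, 2021.

Balakrishnan, S., Kennedy, E. H., and Wasserman, L. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116, 2023.

Bang, H. and Robins, J. M. Doubly robust estimation in missing data and causal inference models. *Biometrics*, 2005.

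Ben-David, S. and Urner, R. On the hardness of domain adaptation and the utility of unlabeled target samples. *ALT*, 2012.

Blanc, G. and Valiant, G. Adaptive and oblivious statistical adversaries are equivalent. *STOC*, 2025.

Feldman, V. and Ghazi, B. On the power of learning from k-wise queries. *ITCS*, 2017.

Gu, Y., Yin, Q., Cai, T., and Fan, J. Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368, 2026.

Hoeffding, W. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 1948.

Hu, L. and Peale, C. Comparative learning: A sample complexity theory for two hypothesis classes. *ITCS*, 2023.

Kim, M. P., Kern, C., Goldwasser, S., Kreuter, F., and Reingold, O. Universal adaptability: Target-independent inference that competes with propensity scoring. *PNAS*, 2022.

Lee, J. and Ma, C. Learning bounds for doubly-robust covariate shift adaptation. arXiv:2511.11003, 2025.

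Montanari, A. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 2008.

Raghavendra, P. and Tan, N. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

Reddi, S. J., Póczos, B., and Smola, A. Doubly robust covariate shift correction. *AAAI*, 2015.

Robins, J. M., Li, L., Tchetgen, E., and van der Vaart, A. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2008.

Robins, J. M. and Ritov, Y. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 1997.

Yatracos, Y. G. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 1985.

Zeng, Z., Balakrishnan, S., Han, Y., and Kennedy, E. H. Causal inference with high-dimensional discrete covariates. arXiv:2405.00118, 2024.

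## Appendix

### A. Metatheorem

**Proof of Theorem 1.** Given the design, the variables $g_i(z_i)$ are independent. Their average variance is at most $\sigma_{s_0}^2(g)$, and each is within $b(g)$ of its mean. By Bernstein's inequality and a union bound, $s_0$ is feasible with probability at least $1-\delta$.

Any two feasible members satisfy the constraint in the supremum. The midpoint of an interval containing the truth errs by at most half its length. ∎

### B. The Ambiguity Dimension

Fix $\varepsilon,\tau\in(0,1]$. Call a pair $(A,B)$ of nonempty compact sets of values *ambiguous* if some $a\in\operatorname{conv}A$ and $b\in\operatorname{conv}B$ satisfy $|\theta_a-\theta_b|\le\tau$ and $\mu_a-\mu_b\ge\varepsilon$.

Values lie in an affine space of dimension $k$. By Carathéodory's theorem, every ambiguous pair contains an ambiguous pair with $|A|,|B|\le k+1$. We call such a pair *small*.

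**Lemma 1.** *If $(A,B)$ is not ambiguous, some $g:\mathcal Z\to[0,1/\tau]$ satisfies*

$$\mu_a-\mu_b\le(\theta_a-\theta_b)\cdot g+\varepsilon\qquad\text{for all }a\in A,\ b\in B.$$

**Proof.** For $a,b$ in the convex hulls,

$$\min_g\big[\mu_a-\mu_b-(\theta_a-\theta_b)\cdot g\big]=\mu_a-\mu_b-|\theta_a-\theta_b|/\tau .$$

This is less than $\varepsilon$ if $|\theta_a-\theta_b|\le\tau$, and negative otherwise. The bracket is affine in $g$ and in $(a,b)$, so the minimax theorem gives one $g$ for all pairs. ∎

**Lemma 2.** *Suppose $D=D(\varepsilon,\tau)<\infty$. Every design has a list of at most $e^H$ scores, with values in $[0,1/\tau]$, with the following property. For all $s,s'\in\mathcal S$, some score $g$ in the list satisfies*

$$\mu_s(x_i)-\mu_{s'}(x_i)\le(\theta_s(x_i)-\theta_{s'}(x_i))\cdot g_i+\varepsilon+4/n\tag{1}$$

*at all but at most $H$ indices, and $g_i=0$ at the exceptional indices.*

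**Proof.** Round values to a grid of precision $\tau/n$ with $G\le(2kn/\tau)^k$ points. Let $\mathcal A$ be the finite set of rounded restrictions of members to the design.

*The potential.* A *configuration* is a set $I\subseteq\{1,\dots,n\}$ together with a small ambiguous pair $(A_i,B_i)$ of sets of grid points for each $i\in I$. A pair of nonempty subsets $(\mathcal A',\mathcal A'')$ of $\mathcal A$ *realizes* it if

- every element of $\prod_{i\in I}A_i$ is the restriction of an element of $\mathcal A'$, and
- every element of $\prod_{i\in I}B_i$ is the restriction of an element of $\mathcal A''$.

Let $\Psi_i(\mathcal A',\mathcal A'')$ count the realized configurations with $I\subseteq\{i,\dots,n\}$. It is at least $1$, because of the empty configuration. We set it to zero if either argument is empty.

The mixing weights witnessing ambiguity turn a realized configuration into two laws as in Definition 2. Hence $|I|\le D$, and

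$$\Psi_1(\mathcal A,\mathcal A)\le\Lambda^D,\qquad\Lambda=1+nG^{r},\qquad r=2k+2 .$$

*Heavy values.* Fix $i$ and a pair $(\mathcal A',\mathcal A'')$. Put $\Psi=\Psi_i(\mathcal A',\mathcal A'')$ and $\Psi'=\Psi_{i+1}(\mathcal A',\mathcal A'')\le\Psi$. A subscript $i\to v$ denotes the subset whose $i$th coordinate equals $v$. Define

$$A^*=\{v:\Psi_{i+1}(\mathcal A'_{i\to v},\mathcal A'')>(1-1/r)\Psi\},$$

$$B^*=\{v:\Psi_{i+1}(\mathcal A',\mathcal A''_{i\to v})>(1-1/r)\Psi\}.$$

We claim that, when both sets are nonempty, $(A^*,B^*)$ is not ambiguous.

Otherwise it contains a small ambiguous pair $(A,B)$. Each of the at most $r$ restrictions given by elements of $A$ and $B$ loses fewer than $\Psi'-(1-1/r)\Psi$ of the $\Psi'$ configurations. So more than

$$\Psi'-r\big(\Psi'-(1-1/r)\Psi\big)=\Psi'+(r-1)\Psi-r\Psi'$$

configurations survive all of them. Adding $(A,B)$ at index $i$ to any survivor gives a new configuration realized by $(\mathcal A',\mathcal A'')$. Therefore

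$$\Psi>2\Psi'+(r-1)\Psi-r\Psi'=\Psi+(r-2)(\Psi-\Psi')\ge\Psi,$$

a contradiction.

*Constructing a score.* Let $a,b\in\mathcal A$ be the roundings of $s,s'$. Start from $(\mathcal A,\mathcal A)$ and process $i=1,\dots,n$.

- If $a_i\in A^*$ and $b_i\in B^*$, let $g_i$ be a fixed function supplied by Lemma 1 for $(A^*,B^*)$. Leave the current pair unchanged.
- Otherwise, record $(i,a_i,b_i)$ and set $g_i=0$. Replace the current pair by $(\mathcal A'_{i\to a_i},\mathcal A''_{i\to b_i})$.

The two sets always contain $a$ and $b$ respectively, so the potential stays at least $1$. It never increases, and each record multiplies it by at most $1-1/r$. There are therefore at most $rD\log\Lambda$ records.

The records determine the whole run, and hence $g$. Each record has fewer than $\Lambda$ possible values, so the number of scores is at most $\exp(rD\log^2\Lambda)$. Since $r\le3k$ and $1\le\log\Lambda\le4k^2\log(2kn/\tau)$, both $rD\log\Lambda$ and $rD\log^2\Lambda$ are at most $H$.

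At an unrecorded index, (1) holds for the rounded values without the term $4/n$. Undoing the rounding changes each of the two $\mu$ terms and each of the two $\theta\cdot g_i$ terms by at most $1/n$. ∎

**Proof of Theorem 2(a).** Use the scores $(w^\pm(x_i)g_i)_i$, where $w^\pm$ are the positive and negative parts of $w\in\mathcal W$, and $g$ comes from Lemma 2. Then

$$h\le\bar h:=H+\log(4|\mathcal W|/\delta).$$

The claim is trivial if $\bar h>n$. Otherwise every radius is at most $\bar r=(2/\tau)\sqrt{\bar h/n}$.

Take a pair $s,s'$ from the supremum in Theorem 1. Multiply (1) for $(s,s')$ by $w^+(x_i)$, and (1) for $(s',s)$ by $w^-(x_i)$. Add and average over $i$, charging at most $1$ for each exceptional index. This gives

$$\Phi_X(s,w)-\Phi_X(s',w)\le4\bar r+\varepsilon+(4+2H)/n .$$

Finally, $(2+H)/n\le2\bar h/n\le2\sqrt{\bar h/n}$. Theorem 1 gives the result. ∎

**Lemma 3.** *Let $\nu$ be $\tau$-shattered at $x_1,\dots,x_D$. Draw $v\sim\nu$ and choose a corresponding member $s$. Generate $n$ observations $(I,z)$ by drawing $I$ uniformly and $z\sim\theta_s(x_I)$. Their joint law is within $n^2/(2D)+n\tau$ of $Q_\nu^n$ in total variation, where $Q_\nu$ draws $I$ uniformly and $z\sim\bar\theta_I(\nu)$.*

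**Proof.** The indices have the same law in both experiments. They are distinct except with probability at most $n^2/(2D)$. Given distinct indices, replacing $s(x_i)$ by $v_i$ changes the law of the outcomes by at most $n\tau$. After this replacement the outcomes are independent with laws $\bar\theta_i(\nu)$, because $\nu$ is a product. ∎

**Proof of Theorem 2(b).** Definition 2 passes to subsequences, so take a witness of length exactly $D$. Let $p$ be its empirical distribution, and use the two priors of Lemma 3. Revealing the indices can only help the estimator. The two data laws are within $n^2/D+3n\tau$.

Put $m^\pm=D^{-1}\sum_i\bar\mu_i(\nu^\pm)$, so that $m^+-m^-\ge\varepsilon$. The triangle inequality on the common part of the two data laws gives

$$\mathbf E_+|\hat\Phi-m^+|+\mathbf E_-|\hat\Phi-m^-|\ge\varepsilon(1-n^2/D-3n\tau).$$

By independence of the $v_i$, we have $\mathbf E_\pm|\Phi(p,s)-m^\pm|\le\tau+1/(2\sqrt D)$. Averaging the two signs proves the bound. ∎

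**Proof of Corollary 1.** For $0<\varepsilon<\varepsilon^*$, let $D\to\infty$ and $\tau\to0$ in (b). This gives $M_n\ge\varepsilon/2$ for every $n$.

For $\varepsilon^*<\varepsilon\le1$, choose $\tau\le1$ with finite dimension, and apply (a) with $w=1$ and $\delta=1/n$. Since $\mathbf E|\Phi_X(s,1)-\Phi(p,s)|\le1/(2\sqrt n)$, we get $\limsup M_n\le\varepsilon/2$. If $\varepsilon^*=1$, use the constant estimate $1/2$. ∎

**Proof of Corollary 2.** Let $\gamma$ be the stated maximum. Represent its two maximizers as means of finitely supported laws, and place independent copies at distinct points. This shows $\varepsilon^*\ge\gamma$.

For $\gamma<\varepsilon\le1$, compactness gives a $\tau$ for which no pair $(V_j,V_l)$ is ambiguous. Lemma 1 supplies one score for each pair. Theorem 1 then gives $\limsup M_n\le\varepsilon/2$, so $\varepsilon^*\le\varepsilon$. ∎

### C. Learning

We use two consequences of symmetrization and the contraction principle.

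- For a fixed $s$ and $D$ independent covariates from any distribution, the expected uniform deviation of the sample risks from their means is at most $2\rho_D$.
- For independent $\mu_i\in[0,1]$, we have $\mathbf E\sup_f|R_X[f,\mu]-R_X[f,\mathbf E\mu]|\le\rho_D$.

A uniform change of $t$ in the risks changes excess risks by at most $2t$.

**Proof of Theorem 3.** *Lower bound.* Take a $\tau$-family and weights $\alpha$. Draw $j\sim\alpha$, and then use the prior of Lemma 3 for $\nu^j$. For every $j$, the data law is within $n^2/(2D)+2n\tau$ of $Q_{\nu^1}^n$, which does not depend on $j$. Replacing $\mu_s$ by $\bar\mu(\nu^j)$ changes the expected excess risk by at most $2\tau+2\rho_D$. Hence

$$E_n\ge V(D,\tau)-\frac{n^2}{2D}-(2n+2)\tau-2\rho_D .$$

Let $D\to\infty$ and then $\tau\downarrow0$. The limit in $\tau$ exists by monotonicity.

*Upper bound.* Fix $D$, $\tau$ and $\gamma\in(0,\tau/6]$, with $\tau\le1$. Condition on a design $X$ of length $N$.

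At a cost of $\gamma$, restrict outputs to a finite subset of $\mathcal F$ whose loss vectors are $\gamma$-dense on $X$. Randomized learners then form a compact convex set on which risks are linear. By the minimax theorem, it suffices to bound the Bayes excess design risk for every finitely supported prior on $\mathcal S$.

Round values to a grid of $G$ points with precision $\tau/6$. Permute the design uniformly at random, and let $u_i$ be the rounded value of $s$ at position $i$. Put $L=\lfloor N/2\rfloor$, and fix an integer $K$ with $KD<L$.

Draw $a$ uniformly from $\{0,\dots,K-1\}$ and $t$ uniformly from $\{0,\dots,L-1\}$. Define

- $Y$, the outcomes at the last $t$ positions;
- $P=(u_1,\dots,u_{aD})$, which the learner does not observe;
- $B$, the block of positions $aD+1,\dots,aD+D$.

Everything below is conditional on the permutation, $a$ and $t$. Entropies and informations are averaged over the permutation.

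*First, the values on $B$ are nearly independent given $(Y,P)$.* By exchangeability, the conditional entropy

$$e(j)=\mathrm H(u_{j+1}\mid u_1,\dots,u_j,Y)$$

is nonincreasing for $j<L$. Let $\mathrm{TC}$ be the KL divergence of the conditional law of $u_B$, given $(Y,P)$, from the product of its marginals. For fixed $a$ and $t$, the chain rule gives

$$\mathbf E\,\mathrm{TC}=\sum_{l=0}^{D-1}[e(aD)-e(aD+l)]\le D\,[e(aD)-e(aD+D)].$$

Averaging over $a$ telescopes, so $\mathbf E\,\mathrm{TC}\le D\log G/K$.

*Second, learning $P$ hardly changes the predicted outcomes.* The chain rule gives

$$\sum_{t=0}^{L-1}\mathrm I(P;z_{N-t}\mid z_{N-t+1},\dots,z_N)\le KD\log G .$$

By exchangeability, $z_{N-t}$ may be replaced in each term by $z_i$ for any $i\in B$. Pinsker's inequality then yields

$$\mathbf E\,\big|\mathbf E[\theta_s(x_i)\mid Y,P]-\mathbf E[\theta_s(x_i)\mid Y]\big|^2\le\frac{KD\log G}{2L}.\tag{2}$$

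Call $(Y,P)$ *good* if $\sqrt{\mathrm{TC}/2}<(\gamma/G)^D$ and the distance in (2) is at most $\tau/6$ for every $i\in B$. Choose $K$ large and then $N$ large. By Markov's inequality, the probability of not being good is at most $\gamma$, uniformly over designs and priors.

*Extracting a $\tau$-family.* For good $(Y,P)$, delete from each conditional marginal of $u_B$ the atoms of mass below $\gamma/G$, and renormalize. Let $\nu^P$ be the product of the resulting laws.

Every point of its support had mass at least $(\gamma/G)^D$ under the product of the original marginals. By Pinsker's inequality, this exceeds the total variation distance from that product to the true conditional law. The point therefore has positive conditional probability, so it is the rounding of a member of $\mathcal S$. Thus $\nu^P$ is $\tau$-shattered at $B$.

The mean $\bar\theta_i(\nu^P)$ is within $\gamma+\tau/6+\tau/6\le\tau/2$ of $\mathbf E[\theta_s(x_i)\mid Y]$. For fixed $Y$, the laws $\nu^P$ with good $P$ therefore form a $\tau$-family. Knowing the prior and $Y$, the learner can choose $f$ with

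$$\mathbf E\big[\mathbf 1_{\rm good}\,\mathcal E_B(f,\bar\mu(\nu^P))\mid Y\big]\le V(D,\tau)+\gamma .$$

*Returning to the target risk.* For good $(Y,P)$, the conditional law of $u_B$ is within $(D+1)\gamma$ of $\nu^P$. Hence

$$\mathbf E\Big[\mathbf 1_{\rm good}\sup_f\big|R_B[f,\mu_s]-R_B[f,\bar\mu(\nu^P)]\big|\Big]\le\tau/6+(D+1)\gamma+\rho_D .$$

The block $B$ is a uniform sample from the design, independent of $s$. It is within $D^2/N$ in total variation of a sample with replacement. Passing from $B$ to $X$ therefore costs at most $4\rho_D+2D^2/N$ in expected excess risk. Passing from $X$ to $p$ costs at most $4\rho_N$.

Let $N\to\infty$ and then $\gamma\to0$. We obtain

$$\limsup_N E_N\le V(D,\tau)+\tau/3+6\rho_D .$$

Now let $D\to\infty$ and $\tau\downarrow0$. ∎

### D. The Quadratic Comparison

**Proof of Theorem 4.** Let $\Omega=\{1,\dots,N\}\times\mathcal Z$. For $c\in\{0,1/N,\dots,1\}$, define $\psi_c:\Omega^n\to[0,1]$ as the probability that $T>c$ on the corresponding observations. Average it over permutations of its arguments, so that it is symmetric.

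Let $U_c:\Omega^{2n}\to[0,1]$ be the average of $\psi_c$ over all subsets of $n$ arguments. Our list consists of the scores

$$g^{c,W}_i(z)=2n\,U_c((i,z),W),\qquad W\in\Omega^{2n-1}.$$

Its size is at most $(N+1)(kN)^{2n-1}\le(kN)^{2n}$. The hypothesis on $N$ therefore gives $nh/N\le1/32$.

Suppose $\Phi_X(s^+,1)-\Phi_X(s^-,1)>2\varepsilon+2/N$. Let $P^\pm$ be the law of $(I,z)$, with $I$ uniform and $z\sim\theta_{s^\pm}(x_I)$. Choose a grid point $c$ with

$$\Phi_X(s^-,1)+\varepsilon\le c<\Phi_X(s^+,1)-\varepsilon,$$

and drop $c$ from the notation. Apply the guarantee of $T$ with $p$ equal to the empirical distribution of $X$. It shows that $\psi$ has mean at least $0.9$ under $(P^+)^n$ and at most $0.1$ under $(P^-)^n$.

Put $P_t=tP^++(1-t)P^-$. Differentiating the mean of $U$ under $P_t^{2n}$ gives

$$\int_0^1\mathbf E_{W\sim P_t^{2n-1}}\big[\bar g^W(s^+)-\bar g^W(s^-)\big]\,dt\ge0.8 .\tag{3}$$

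We next bound the variances. In the Hoeffding decomposition under $P_t$, let $\lambda_d$ be the total variance of the components of $\psi$ of degree $d$. Then $\sum_{d\ge1}\lambda_d\le1/4$. The components of $U$ of degree $d$ have total variance

$$\lambda_d\binom nd\Big/\binom{2n}d\le2^{-d}\lambda_d .$$

Now sum, over the $2n$ arguments, the expected variance of $U$ in that argument with the others fixed. Each component is counted as many times as its degree, so the sum is at most $\sum_d d\,2^{-d}\lambda_d\le1/8$. By symmetry,

$$\mathbf E_W\operatorname{Var}_{P_t}(g^W)\le(2n)^2\cdot\frac1{16n}=\frac n4 .$$

Also $\operatorname{Var}_{P_t}(g)\ge t\,\sigma_{s^+}^2(g)+(1-t)\,\sigma_{s^-}^2(g)$. Consequently,

$$\int_0^1\mathbf E_W\big[\sigma_{s^+}(g^W)+\sigma_{s^-}(g^W)\big]dt\le\frac{\sqrt n}2\int_0^1\big(t^{-1/2}+(1-t)^{-1/2}\big)dt=2\sqrt n .$$

Since $b(g^W)\le2n$, the corresponding average of $r_{s^+}(g^W)+r_{s^-}(g^W)$ is at most

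$$2\sqrt{2nh/N}+4nh/N\le\tfrac12+\tfrac18<0.8 .$$

By (3), some $W$ satisfies $\bar g^W(s^+)-\bar g^W(s^-)>r_{s^+}(g^W)+r_{s^-}(g^W)$. The supremum in Theorem 1 is therefore at most $2\varepsilon+2/N$. ∎

### E. The Worked Case

**Proof of Proposition 1.** Mixtures of the two values allowed in $\mathcal S^0$ satisfy $\theta(0)=\theta(\bot)$ and $\mu=\theta(1)$. For $\mathcal S^1$ they satisfy $\theta(1)=\theta(\bot)$ and $\mu=1-\theta(0)$. The two segments of outcome laws meet only at the uniform distribution. There, $\mu=1/3$ and $\mu=2/3$ respectively.

*(a)* Corollary 2 gives $\varepsilon^*=1/3$, so $M_n\to1/6$.

For learning, the two mixtures above with equal weights give $V(D,\tau)\ge1/6$. Conversely, let $D\ge2$ and let $\tau$ be small. A $\tau$-shattered product law lies near just one of the two relations, since otherwise it has a realization mixing them.

If a $\tau$-family uses only one relation, its mean labels agree up to $O(\tau)$. If it uses both, its mean labels are $1/3+O(\tau)$ or $2/3+O(\tau)$. In either case $V(D,\tau)\le1/6+O(\tau)$. Apply Theorem 3.

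*(b)* The two mixtures give $D(\varepsilon,\tau)\ge D$. For the reverse inequality, we show that a witness cannot repeat a point.

If a point $x$ were repeated, the means of the two laws at one of its occurrences would be within $3\tau$ of values $s^+(x)$ and $s^-(x)$. Under covariate shift, $|\mu-\mu'|\le2\eta|\theta-\theta'|$. It would follow that $\varepsilon\le6\tau+14\eta\tau\le20\eta\tau$, which is false for $\eta=2$. The same argument bounds the dimension of any covariate shift model on $D$ points by $D$ when $\tau<\varepsilon/(20\eta)$.

For the estimator, average $\mathbf 1\{z=1\}$ unless some point is seen both with $z=1$ and with $z=\bot$. In that case average $\mathbf 1\{z\ne0\}$. The second case never occurs in $\mathcal S^0$.

In $\mathcal S^1$, put $u=\Pr(z=\bot)$. If $u\le0.05$, both averages have bias at most $0.05$.

If $u>0.05$, consider the first $\mathrm{Poisson}(n/2)$ draws. At each point $x$ with label $1$, the counts of the outcomes $1$ and $\bot$ are independent Poisson variables with a common mean $a_x$. These means sum to $nu/2$. The probability that no point shows both outcomes is $\exp(-\sum_x\kappa(a_x))$, where

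$$\kappa(a)=a-\log(2-e^{-a}).$$

The function $\kappa$ is convex, vanishes at zero, and is at least $c\min(a,a^2)$ for an absolute $c>0$. By Jensen's inequality, $\sum_x\kappa(a_x)\ge D\,\kappa(nu/(2D))$.

Take $n=\lceil C\sqrt D\rceil$ with $C$ large. Each of the following then has probability at most $0.02$: no point shows both outcomes; the Poisson number exceeds $n$; either average deviates from its mean by more than $0.05$. This proves (b).

*(c)* Take $N$ distinct points, and assign their values independently from either of the two mixtures. In both cases the outcomes are independent and uniform.

By Chebyshev's inequality, $\Phi_X(s,1)$ is within $0.05$ of $1/3$, respectively $2/3$, with probability at least $0.9$. An estimator with the stated accuracy would lie within $0.16$ of each of these numbers with probability at least $0.8$, under the same data law. The two intervals are disjoint, so this is impossible. ∎
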